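# The Sharp Noise Condition for Asymptotically Efficient Information-Based Identification with Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the information-based identification (IBID) algorithm of Wang, Zhao and Zhang attains the Cramér–Rao lower bound from quantized observations. Their theorem requires persistent excitation and a restrictive condition on the noise density, whose removal they left open. We show that the algorithm is efficient in every dimension, for all admissible deterministic inputs, if and only if an explicit gain ratio is at least 1/2. Below this value it can fail to converge under persistent excitation. Above or at this value, the smallest eigenvalue of the input Gram matrix need only grow faster than $\log\log k$. For persistently exciting inputs with a limiting empirical distribution, no condition on the gain ratio is needed. We also find the leading term of the gap between the mean square error and the bound.

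## 1 Introduction

### 1.1 Background and motivations

A quantized sensor reports only the interval in which the output lies. Each observation carries little information, so it matters whether a recursive algorithm uses all of it. The benchmark is the Cramér–Rao (CR) lower bound.

The most direct candidate is a projected Fisher scoring recursion. Wang, Zhao and Zhang (2023), hereafter WZZ, introduced it for sensors with several thresholds as the IBID algorithm. Their Theorem 4.3 gives asymptotic efficiency for Gaussian noise under bounded persistent excitation. It assumes that the noise density varies by a factor of at most 2 over the signal range around each threshold, which forces a low signal-to-noise ratio. Their Remark 4.3 leaves this restriction as an open question and suggests dropping the projection as a way forward.

### 1.2 Related literature

Efficiency was established for periodic inputs by Wang and Yin (2007), for adaptive thresholds by You (2015), and for first-order systems by Zhang et al. (2021). For logistic regression with independent inputs, Bercu et al. (2020) and de Vilmarest and Wintenberger (2021) analysed related Newton and Kalman recursions.

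The two closest later works avoid the noise condition by changing the algorithm. Both run a preliminary estimator beside the efficient one, and both allow feedback regressors. Zhang and Guo (2023) treat saturated and binary observations. They attain the CR bound when the information grows at least like $k^\delta$ with $\delta>1/2$, and they note that they cannot prove this for the one-step recursion. Li et al. (2026) treat binary observations under persistent excitation without a prior parameter set, with covariance remainder $O(k^{-3/2}\log k)$. Neither work decides whether the IBID algorithm itself needs a noise condition.

Several of our tools come from earlier work. The Lyapunov and determinant estimates follow Lai and Wei (1982) and Zhang et al. (2022). The threshold 1/2 is analogous to the positive real condition of Ljung (1977). Applying a determinant bound only to steps with large error resembles the mistake bounds of Cesa-Bianchi et al. (2005). Our averaging argument is a version of the ODE method (Ljung and Söderström, 1983). The cumulative error representation also appears in Li et al. (2026).

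### 1.3 Main contributions

All results concern the unmodified IBID algorithm. They involve a number $\lambda_*>0$ determined by the noise, the thresholds and the signal range.

- In dimension $n$, the algorithm is efficient if $\lambda_*>\frac12-\frac1{2n}$ and the information grows faster than $\log\log k$. For persistently exciting inputs with a limiting empirical distribution, it is efficient for every $\lambda_*$.
- If $\lambda_*<1/2$, the algorithm can fail to converge. Hence $\lambda_*\ge1/2$ is necessary and sufficient for efficiency in all dimensions. A two-dimensional example shows that dropping the projection does not help.
- Under persistent excitation, the remainder $o(1/k)$ of WZZ improves to $O(k^{-2}\log^2k)$. Its leading term is explicit, and this order is attained.

Section 2 formulates the problem. Sections 3 and 4 state the positive and negative results, and Section 5 proves them. Sections 6 and 7 contain examples and concluding remarks.

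*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_S^2=x^TSx$, and $I_n$ is the identity. The letter $C$ without a subscript denotes a positive deterministic constant that may change from line to line.

## 2 Problem formulation

### 2.1 Observation model

Let
$$y_k=\phi_k^T\theta+d_k,\qquad k\ge1,$$
where $\theta\in\mathbb R^n$ is unknown and the noise has distribution function $F$ and density $f$. The sensor has thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=\infty$, with $m\geq 1$. It reports the index $q_k$ for which $C_{q_k-1}<y_k\le C_{q_k}$. Define
$$H_i(x)=F(C_i-x)-F(C_{i-1}-x),\qquad \alpha_i=\frac{H_i'}{H_i},\qquad \beta=\sum_{i=1}^{m+1}\frac{(H_i')^2}{H_i}.$$
The CR lower bound is the inverse Fisher information
$$\Delta_k=\Big(\sum_{l\le k}\beta(\phi_l^T\theta)\phi_l\phi_l^T\Big)^{-1}.$$

### 2.2 Assumptions

**Assumption 2.1.** The parameter $\theta$ is an interior point of a known compact convex set $\Omega$.

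**Assumption 2.2.** The regressors are deterministic, and $|\phi_k^T\vartheta|\le L$ for all $k$ and $\vartheta\in\Omega$. The smallest eigenvalue $\Lambda_k$ of $\sum_{l\le k}\phi_l\phi_l^T$ satisfies $\Lambda_k/\log\log k\to\infty$.

**Assumption 2.3.** The noises are i.i.d., and $f$ is positive, log-concave and twice continuously differentiable.

The first two assumptions imply $\bar\phi=\sup_k\|\phi_k\|<\infty$. By persistent excitation we mean the stronger condition
$$\liminf_{k\to\infty}\Lambda_k/k>0.\tag{PE}$$

**Remark 2.1.** WZZ assume Gaussian noise and (PE), and work with $L=\bar\phi\sup_\Omega\|\vartheta\|$. Their proof also takes $\theta$ to be an interior point. Their noise condition is $\varrho\le2$, where
$$\varrho=\max_{1\le i\le m}\ \max_{|u|,|x|\le L}\frac{f(C_i-u)}{f(C_i-x)}.$$

## 3 Efficiency of the IBID algorithm

### 3.1 The algorithm and its gain ratio

We write Algorithm 2 of WZZ in terms of $S_k$, the inverse of their gain matrix. Their centering term vanishes because $\sum_i\alpha_iH_i=0$.

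**Algorithm 1 (IBID).** Choose deterministic $\hat\theta_0\in\Omega$ and $S_0>0$. For $k\ge1$, compute
$$u_k=\phi_k^T\hat\theta_{k-1},\qquad s_k=\alpha_{q_k}(u_k),\qquad\beta_k=\beta(u_k),\qquad S_k=S_{k-1}+\beta_k\phi_k\phi_k^T,$$
$$\hat\theta_k=\arg\min_{\vartheta\in\Omega}\big\|\hat\theta_{k-1}+S_k^{-1}\phi_ks_k-\vartheta\big\|_{S_k}.$$

Put $\tilde\theta_k=\hat\theta_k-\theta$ and $x_k=\phi_k^T\theta$. The conditional mean of $s_k$ is $G(u_k,x_k)$, where $G(u,x)=\sum_i\alpha_i(u)H_i(x)$. The *gain ratio* compares this mean with its linearization:
$$\lambda(u,x)=\frac{G(u,x)}{\beta(u)(x-u)},\qquad\lambda(u,u)=1,\qquad\lambda_*=\min_{|u|,|x|\le L}\lambda(u,x).$$

**Proposition 3.1.** *Under Assumption 2.3, $\beta$ and $\lambda$ are positive and continuous. There is $\ell>0$ such that $|1-\lambda(u,x)|\le\ell|u-x|$ on $[-L,L]^2$. Moreover, $\lambda_*\ge\int_0^1\varrho^{-t}dt$.*

The proof is in Section 5.1.

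### 3.2 Convergence and asymptotic efficiency

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, together with one of the following conditions:*

**(N)** *$\lambda_*>\frac12-\frac1{2n}$.*

**(S)** *(PE) holds, and the empirical distribution of $\phi_1,\dots,\phi_k$ converges weakly.*

*Then, for all initial values,*
$$\|\tilde\theta_k\|^2=O\Big(\frac{\log\log k}{\Lambda_k}\Big)\ \text{a.s.},\qquad \Delta_k^{-1/2}\tilde\theta_k\xrightarrow{d}N(0,I_n),$$
*and the algorithm is asymptotically efficient:*
$$\Delta_k^{-1/2}\,\mathbb E[\tilde\theta_k\tilde\theta_k^T]\,\Delta_k^{-1/2}\to I_n.\tag{1}$$

The proof is in Section 5.2.

**Remark 3.1.** By Proposition 3.1, $\varrho\le2$ implies (N), so Theorem 3.1 contains Theorem 4.3 of WZZ. Condition (N) always holds for $n=1$. Its dependence on $n$ parallels Assumption 3.1 of WZZ, which gives convergence under (PE) for their algorithm with prescribed weights. Condition (S) covers persistently exciting periodic inputs, and almost every realization of a bounded, persistently exciting, stationary ergodic input independent of the noise.

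### 3.3 Distance to the CR lower bound

Define
$$Q_k=S_0+\sum_{l\le k}\beta(x_l)\phi_l\phi_l^T,\qquad h_k=\phi_k^TQ_{k-1}^{-1}\phi_k,$$
$$c(x)=\frac12\sum_i\alpha_i(x)H_i''(x),\qquad g_k=Q_k^{-1}\sum_{l\le k}c(x_l)h_l\phi_l.$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1 and (PE), we have $g_k=O(k^{-1}\log k)$, $\mathbb E\tilde\theta_k=g_k+O(1/k)$, and*
$$\mathbb E[\tilde\theta_k\tilde\theta_k^T]=\Delta_k+g_kg_k^T+O\big(k^{-2}\log^{3/2}k\big).$$

The proof is in Section 5.3. Example 3 shows that $g_kg_k^T$ can have exact order $k^{-2}\log^2k$.

## 4 Necessity of the noise condition

### 4.1 The sharp condition

**Theorem 4.1.** *Fix a noise distribution satisfying Assumption 2.3, thresholds, and $L$, such that $\lambda_*<1/2$. For every sufficiently large $n$, there are $\Omega$, $\theta$, initial values and regressors satisfying Assumptions 2.1, 2.2 and (PE) for which*
$$\mathbb P\Big(\inf_k\|\tilde\theta_k\|>0\Big)\ge\frac12.$$

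The proof is in Section 5.4. Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.1.** *Fix a noise distribution satisfying Assumption 2.3, thresholds, and $L$. The following are equivalent.*

1. *$\lambda_*\ge1/2$.*
2. *Relation (1) holds in every dimension and for all initial values, whenever Assumptions 2.1 and 2.2 hold.*
3. *$\hat\theta_k\to\theta$ in probability in every such case that also satisfies (PE).*

The next corollary gives the best constant for a condition on $\varrho$. Here $L$ is the bound in Assumption 2.2, which may be smaller than $\bar\phi\sup_\Omega\|\vartheta\|$.

**Corollary 4.2.** *Let $\varrho_*=4.92\ldots$ be the root greater than 1 of $\log\varrho=2(1-1/\varrho)$. Under Assumptions 2.1–2.3, the condition $\varrho\le\varrho_*$ implies (1). No larger constant has this property, even for Gaussian noise, one threshold and (PE).*

**Proof.** The decreasing function $\int_0^1\varrho^{-t}dt$ equals $1/2$ at $\varrho_*$, which gives the first claim. Given $\varrho>\varrho_*$, take standard Gaussian noise, one large threshold $C_1$, and $L=\log\varrho/(2C_1)$. The density ratio is then $\varrho$. By formula (2) below, as $C_1\to\infty$,
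$$\lambda(L,-L)=\int_0^1e^{-2Lt(C_1-L)-2L^2t^2}dt\to\int_0^1\varrho^{-t}dt<\frac12.$$
Theorem 4.1 applies. ∎

### 4.2 The role of the projection

**Theorem 4.2.** *Let $n=2$ and $d_k\sim N(0,1)$. There are finitely many thresholds, and $\Omega$, $\theta$, initial values and regressors satisfying Assumptions 2.1, 2.2 and (PE), such that with probability at least $1/2$ the projection never acts and $\inf_k\|\tilde\theta_k\|>0$.*

The proof is in Section 5.5. On this event, the recursion without projection has the same trajectory, so it fails too.

## 5 Proofs of the main results

### 5.1 Proof of Proposition 3.1

We have $G(u,u)=0$ and $\partial_xG(u,u)=\beta(u)$, which is positive because $H_1'\ne0$. Summation by parts gives
$$\partial_xG(u,x)=\sum_{i=1}^m\big(\alpha_{i+1}(u)-\alpha_i(u)\big)f(C_i-x).$$
The number $\alpha_i(u)$ is the conditional mean of $-f'(d_1)/f(d_1)$ given $C_{i-1}-u<d_1\le C_i-u$. Since $-f'/f$ is nondecreasing, $\alpha_{i+1}\ge\alpha_i$. Hence there are continuous weights $\pi_i(u)\ge0$ with sum 1 such that
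$$\lambda(u,x)=\sum_{i=1}^m\pi_i(u)\int_0^1\frac{f(C_i-u-t(x-u))}{f(C_i-u)}\,dt.\tag{2}$$
This gives positivity, continuity and the bound on $|1-\lambda|$. By log-concavity, the integrand is at least $(f(C_i-x)/f(C_i-u))^t\ge\varrho^{-t}$. ∎

### 5.2 Proof of Theorem 3.1

Let $\mathcal F_k=\sigma(d_1,\dots,d_k)$, $a_k=u_k-x_k$ and $\lambda_k=\lambda(u_k,x_k)$. Then
$$s_k=-\lambda_k\beta_ka_k+\epsilon_k,$$
where the $\epsilon_k$ are bounded martingale differences. The optimality condition for the projection gives
$$S_k\tilde\theta_k=S_{k-1}\tilde\theta_{k-1}+\phi_k(s_k+\beta_ka_k)-\nu_k,\tag{3}$$
where $\nu_k^T(\hat\theta_k-y)\ge0$ for all $y\in\Omega$. Choose $\omega>0$ so that $\Omega$ contains the ball of radius $\omega$ about $\theta$. Then
$$\nu_k^T\tilde\theta_k\ge\omega\|\nu_k\|.\tag{4}$$
Also $Q_k/C\le S_k\le CQ_k$, because $\beta$ is bounded above and away from zero on $[-L,L]$.

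The true scores $\xi_k=\alpha_{q_k}(x_k)$ are independent, bounded and centered, with variance $\beta(x_k)$. They satisfy $|s_k-\xi_k|\le C|a_k|$. Put
$$M_k=\sum_{l\le k}\phi_l\xi_l,\qquad U_k=M_k^TQ_k^{-1}M_k.$$
Let $a_*=1/(8\ell)$. Call step $k$ *near* if $|a_k|\le a_*$, and *far* otherwise. Let $N_k$ count the far steps up to time $k$.

**Lemma 5.1.** *Let $\eta_k=\eta_{k-1}+S_k^{-1}\phi_kt_k$ with arbitrary scalars $t_k$. Put $e_k=\tilde\theta_k-\eta_k$ and $p_k=\phi_k^Te_{k-1}$. Then*
$$\|e_k\|_{S_k}^2+2\nu_k^Te_k\le\|e_{k-1}\|_{S_{k-1}}^2+\beta_kp_k^2+2p_k(s_k-t_k)+\phi_k^TS_k^{-1}\phi_k(s_k-t_k)^2.$$

**Proof.** Take squared $S_k$-norms in $e_k+S_k^{-1}\nu_k=e_{k-1}+S_k^{-1}\phi_k(s_k-t_k)$. ∎

**Lemma 5.2** (cf. Lai and Wei, 1982; Zhang et al., 2022). *Let the vectors $X_l$ be bounded, $A_0>0$, $A_l=A_{l-1}+X_lX_l^T$, and $t_l=X_l^TA_{l-1}^{-1}X_l$. Then*
$$\sum_lt_l^2\le C,\qquad\sum_{l\le N}t_l\le n\log(1+N)+C,$$
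*where $C$ depends only on $A_0$ and the bound on the $X_l$.*

**Proof.** We have $\operatorname{tr}(A_{l-1}^{-1}-A_l^{-1})=\|A_{l-1}^{-1}X_l\|^2/(1+t_l)\ge t_l^2/C$, and these traces telescope. For the second bound, use $t\le\log(1+t)+t^2$ and $\prod_{l\le N}(1+t_l)=\det A_N/\det A_0\le(1+CN)^n$. ∎

**Lemma 5.3.** *(i) We have $\sup_k\mathbb EU_k^q<\infty$ for every $q\geq1$. Moreover, $U_k\le Y+C\log\log(k+3)$ for all $k$, where $Y$ has an exponential tail.*

*(ii) Let the $\zeta_k$ be martingale differences bounded by $B$, let $p_k$ be predictable, and let $\delta>0$. Then, for $t>0$,*
$$\mathbb P\Big(\sup_k\sum_{l\le k}(2p_l\zeta_l-\delta p_l^2)>t\Big)\le e^{-\delta t/(2B^2)}.$$

**Proof.** (i) Split time into the finite intervals $\mathcal B_i=\{k:2^{i-1}\le\det Q_k/\det Q_0<2^i\}$. If $k\in\mathcal B_i$ and $k'=\max\mathcal B_i$, then $Q_{k'}\le2Q_k$ and $i\le C\log(k+3)$. Since $\sum_{l\le k'}\|Q_{k'}^{-1/2}\phi_l\|^2\le C$, the maximal Hoeffding inequality for the coordinates of $Q_{k'}^{-1/2}M_k$ gives
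$$\mathbb P\Big(\max_{k\in\mathcal B_i}U_k>t\Big)\le2ne^{-t/C}.$$
Replace $t$ by $t+2C\log i$ and sum over $i$.

(ii) By Hoeffding's lemma, the exponential of $\delta/(2B^2)$ times the sum is a supermartingale. Apply the maximal inequality. ∎

**Lemma 5.4.** *Under (S), $N_\infty$ has finite moments of all orders.*

**Proof.** Let $\mathcal G_k$ be the event that
$$\Big\|\sum_{i\le l}\phi_i\epsilon_i\Big\|+\Big|\sum_{i\le l}a_i\epsilon_i\Big|\le k^{3/4}\quad\text{for all }l\le k.$$
Azuma's inequality gives $\mathbb P(\mathcal G_k^c)\le Ce^{-\sqrt k/C}$. It suffices to show that, for all large $k$, step $k+1$ is near on $\mathcal G_k$.

We work with times in $[\tau k,k]$, where $\tau>0$ is fixed last. The constants $C$ do not depend on $\tau$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform on $\mathcal G_k$. By (PE), $lI_n/C\le S_l\le ClI_n$.

For any $y\in\Omega$, put $p_l=\phi_l^T(\hat\theta_{l-1}-y)$. Lemma 5.1 with $\eta_l\equiv y-\theta$ gives, uniformly in $y$,
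$$\|\hat\theta_{l_1}-y\|_{S_{l_1}}^2\le\|\hat\theta_{l_0}-y\|_{S_{l_0}}^2+\sum_{l_0<l\le l_1}\big[\beta_lp_l^2+2p_lG(u_l,x_l)\big]+o(k).\tag{5}$$
Each summand is at most $C|p_l|$. Taking $y=\hat\theta_{l_0}$ and maximizing over the endpoint yields
$$\max_{l_0\le l\le l_1}\|\hat\theta_l-\hat\theta_{l_0}\|\le C(l_1-l_0)/l_0+o(1).\tag{6}$$

For $y=\theta$, the summand in (5) is $(1-2\lambda_l)\beta_la_l^2$, which is nonpositive at near steps. Thus $\|\tilde\theta_{l_0}\|\le\varepsilon$ implies $\|\tilde\theta_l\|^2\le C\varepsilon^2+o(1)$ as long as the steps stay near. For a small fixed $\varepsilon$, induction shows that they stay near through step $k+1$. It remains to find a time in $[\tau k,k]$ with error at most $\varepsilon$.

Let $\mu$ be the limiting distribution of the regressors, and define
$$\mathcal L(\vartheta)=-\int\sum_iH_i(\phi^T\theta)\log H_i(\phi^T\vartheta)\,d\mu,\qquad g(\vartheta)=-\nabla\mathcal L(\vartheta)=\int G(\phi^T\vartheta,\phi^T\theta)\phi\,d\mu.$$
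By (PE) and $\lambda_*>0$, there is $c_0>0$ with $g(\vartheta)^T(\theta-\vartheta)\ge c_0\|\theta-\vartheta\|^2$ on $\Omega$. Furthermore,
$$\sum_{l_0<l\le l_1}p_lG(u_l,x_l)=\sum_{l_0<l\le l_1}(\hat\theta_{l-1}-y)^Tg(\hat\theta_{l-1})+o(k).\tag{7}$$
To see this, cut the interval into pieces of length about $\delta'k$ and freeze the estimate on each piece using (6). Weak convergence is uniform over the equicontinuous family $\phi\mapsto\phi G(\phi^T\vartheta,\phi^T\theta)$, $\vartheta\in\Omega$. Let $k\to\infty$ and then $\delta'\to0$.

Fix $t\in(0,1)$ with $tS_l\le c_0lI_n$ for all $l\geq1$. Suppose that $\vartheta=\hat\theta_{l_0}$ satisfies $\|\vartheta-\theta\|>\varepsilon$. For small $\delta$, apply (5)–(7) with $l_1=l_0+\lfloor\delta l_0\rfloor\le k$ and $y=\vartheta+t\delta(\theta-\vartheta)$. Here $|p_l|\le C\delta+o(1)$, so
$$0\le-tc_0\varepsilon^2\delta^2l_0+2\sum_{l_0<l\le l_1}g(\vartheta)^T(\hat\theta_{l-1}-\vartheta)+C\delta^3l_0+o(k).$$
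Some $l\in[l_0,l_1]$ therefore satisfies $g(\vartheta)^T(\hat\theta_l-\vartheta)\ge tc_0\varepsilon^2\delta/2-C\delta^2-o(1)$. Taylor's formula and (6) give, for a small fixed $\delta$ and large $k$,
$$\mathcal L(\hat\theta_l)\le\mathcal L(\hat\theta_{l_0})-tc_0\varepsilon^2\delta/4.$$

Repeat the argument from time $l$. Since $\mathcal L$ is bounded on $\Omega$, there is an integer $m_0$, independent of $\tau$, such that $m_0$ successive decreases are impossible. Take $\tau=\frac12(1+\delta)^{-m_0}$ and start at $\lceil\tau k\rceil$. A time with error at most $\varepsilon$ must occur before $k$. ∎

**Lemma 5.5.** *Under (N) or (S), there is a random variable $\Gamma$ with finite moments of all orders such that*
$$\sum_{k\ge1}\big(a_k^4+\|\nu_k\|\big)\le\Gamma,\qquad\|\tilde\theta_k\|_{S_k}^2\le\Gamma+CU_k\quad\text{for all }k.$$

**Proof. Part I: A comparison sequence.** Put $\eta_k=S_k^{-1}M_k$ and $b_k=\phi_k^T\eta_{k-1}$. This sequence satisfies the recursion of Lemma 5.1 with $t_k=\xi_k-\beta_kb_k$. Since $b_k^2\le Ch_kU_{k-1}$, Lemmas 5.2 and 5.3 and Minkowski's inequality show that
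$$B=\sum_k(b_k^4+h_k^2)$$
has all moments.

Put $\kappa_0=\max(0,1-2\lambda_*)$ and $\kappa=(1+\delta)(\kappa_0+3\delta)$, with $0<\delta\le1/8$. Under (N), choose $\delta$ so that $n\kappa<1$.

There is $b_*\in(0,a_*/2]$ such that, for $|b|\le b_*$ and $p=a_k-b$,
$$-p^2+2(1-\lambda_k)a_kp\le\begin{cases}-p^2/2+Cb^4&\text{at near steps},\\(\kappa_0+\delta)p^2&\text{at far steps}.\end{cases}\tag{8}$$
At a near step, the second term on the left is at most $2\ell a_k^2|p|$. This is at most $p^2/2$ if $|b|\le|p|$, and at most $8\ell b^2|p|\le p^2/2+Cb^4$ otherwise. At a far step, the left side equals $(1-2\lambda_k)p^2+2(1-\lambda_k)bp$, and $|b|\le(2b_*/a_*)|p|$. Comparing $|b|$ with $|p|$ and using $|a_k|\le2L$ also gives, at every step,
$$a_k^4\le Cp^2+16b^4.\tag{9}$$

For $j\geq1$, let $\mathcal E_j$ be the event that $\|\eta_k\|\le\min(\omega/2,b_*/\bar\phi)$ for all $k\ge2^j$. We have $\|\eta_k\|^2\le CU_k/\Lambda_k$. By Assumption 2.2 and Lemma 5.3(i), for each $A$ and all large $j$, failure of $\mathcal E_j$ implies $Y\ge A\log j$. Hence
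$$\mathbb P(\mathcal E_j^c)=O(j^{-q})\quad\text{for every }q.\tag{10}$$

**Part II: The Lyapunov estimate.** Fix $j$ and work on $\mathcal E_j$. The constants below do not depend on $j$. Define
$$(p_k,W_k)=\begin{cases}\big(a_k,\ \|\tilde\theta_k\|_{S_k}^2\big),&k\le2^j,\\ \big(a_k-b_k,\ \|\tilde\theta_k-\eta_k\|_{S_k}^2\big),&k>2^j.\end{cases}$$
Apply Lemma 5.1 with the zero sequence up to time $2^j$, and with $\eta_k$ afterwards. Its terms are estimated as follows.

- By (4), the projection term is at least $\omega\|\nu_k\|$.
- The two middle terms sum to $\beta_k[-p_k^2+2(1-\lambda_k)a_kp_k]+2p_k\zeta_k$. Here $\zeta_k=\epsilon_k$ up to time $2^j$ and $\zeta_k=\epsilon_k-\xi_k$ afterwards. The bracket is bounded by (8).
- By Lemma 5.3(ii), in each period $\sum2p_k\zeta_k$ is at most $\delta\sum\beta_kp_k^2$ plus a variable whose moments are bounded uniformly in $j$.
- Up to time $2^j$, the last terms sum to at most $Cj$ by Lemma 5.2. Afterwards, by (9), each is at most $Ch_k(a_k^2+b_k^2)\le\delta\beta_kp_k^2+C(b_k^4+h_k^2)$.

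Join the two periods at $k=2^j$ by $\|\tilde\theta_k-\eta_k\|_{S_k}^2\le(1+\delta)\|\tilde\theta_k\|_{S_k}^2+CU_k$. We obtain, for all $k$,
$$W_k+\omega\sum_{l\le k}\|\nu_l\|+\frac14\sum_{l\le k,\ \mathrm{near}}\beta_lp_l^2\ \le\ E_k:=X_j+\kappa\sum_{l\le k,\ \mathrm{far}}\beta_lp_l^2,\tag{11}$$
where $X_j\ge1$ and $\mathbb EX_j^q=O(j^q)$ for every $q$. At $k=2^j$, this holds with either definition of $W_k$.

**Part III: Counting the far steps.** Under (S), we have $E_\infty\le X_j+CN_\infty$, and Lemma 5.4 applies.

Under (N), let $A_k=S_0+\sum_{l\le k,\,\mathrm{far}}\beta_l\phi_l\phi_l^T$, so that $A_k\le S_k$. At a far step, (11) and the Cauchy–Schwarz inequality give
$$E_k\le E_{k-1}\big(1+\kappa\beta_k\phi_k^TA_{k-1}^{-1}\phi_k\big).$$
Lemma 5.2, applied to the far steps alone, yields $E_k\le CX_j(1+N_k)^{n\kappa}$. But $|p_l|\ge a_*/2$ at every far step, so $1+N_k\le CE_k$. Since $n\kappa<1$,
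$$E_\infty\le(CX_j)^{1/(1-n\kappa)}.$$

In both cases, each moment of $E_\infty$ on $\mathcal E_j$ grows at most polynomially in $j$. Let $\Gamma=C(E_\infty+B)$, evaluated at the first $j$ for which $\mathcal E_j$ holds. By (10) and the Cauchy–Schwarz inequality, $\Gamma$ has all moments. The two claims follow from (9) and (11). ∎

**Proof of Theorem 3.1.** The almost sure rate follows from Lemmas 5.3(i) and 5.5.

Put $r_l=s_l-\xi_l+\beta_la_l$ and $\bar r_l=\mathbb E[r_l|\mathcal F_{l-1}]=(1-\lambda_l)\beta_la_l$. Then $|r_l|\le C|a_l|$ and $|\bar r_l|\le Ca_l^2$. Summing (3) gives
$$S_k\tilde\theta_k=M_k+D_k,\qquad D_k=S_0\tilde\theta_0-\sum_{l\le k}\nu_l+\sum_{l\le k}\phi_lr_l.\tag{12}$$

Fix $l_0$. The vector $D_k-\sum_{l_0<l\le k}\phi_lr_l$ is bounded in $L^2$, and $Q_k^{-1}\to0$. Split the remaining sum into its martingale and predictable parts. Since $\sum_{l\le k}\phi_l\phi_l^T\le CQ_k$, orthogonality and the Cauchy–Schwarz inequality give
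$$\limsup_k\mathbb E\|Q_k^{-1/2}D_k\|^2\le C\sup_{l>l_0}\mathbb Ea_l^2+C\sum_{l>l_0}\mathbb Ea_l^4.$$
By Lemma 5.5, the right side tends to zero as $l_0\to\infty$.

Since $a_l\to0$ almost surely, we also have
$$\|Q_k^{-1/2}S_kQ_k^{-1/2}-I_n\|\le C\sum_{l\le k}|a_l|\,\phi_l^TQ_k^{-1}\phi_l\to0\quad\text{a.s.}$$
The inverse of $Q_k^{-1/2}S_kQ_k^{-1/2}$ is uniformly bounded, and $\sup_k\mathbb EU_k^2<\infty$. Therefore
$$Q_k^{1/2}\tilde\theta_k-Q_k^{-1/2}M_k\to0\quad\text{in }L^2.$$
The vector $Q_k^{-1/2}M_k$ has covariance tending to $I_n$, and it is asymptotically normal by Lindeberg's theorem. Finally, the matrices $\Delta_k^{-1/2}Q_k^{-1/2}$ are bounded and all their limit points are orthogonal, because $Q_k-\Delta_k^{-1}=S_0$. This proves normality and (1). ∎

### 5.3 Proof of Theorem 3.2

Write $O_q(\cdot)$ for a bound in every $L^q$ with $q<\infty$, and $O_2(\cdot)$ for a bound in $L^2$. In this proof, $\log l$ stands for $\log(l+2)$. Under (PE), $h_l=O(1/l)$, so $g_k=O(k^{-1}\log k)$. Lemmas 5.3 and 5.5 give $M_k=O_q(k^{1/2})$ and $\tilde\theta_k=O_q(k^{-1/2})$.

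With $c_1=\sum_i\alpha_i'H_i'$, Taylor's formula gives
$$\begin{aligned}\bar r_l&=c(x_l)a_l^2+O(|a_l|^3),\\ \mathbb E[\xi_lr_l|\mathcal F_{l-1}]&=c_1(x_l)a_l+O(a_l^2),\\ \beta_l-\beta(x_l)&=\beta'(x_l)a_l+O(a_l^2).\end{aligned}\tag{13}$$
Differentiating $\beta=\sum_i\alpha_iH_i'$ shows that $\beta'=2c+c_1$.

**Part I: The remainder.** By (12),
$$Q_k\tilde\theta_k=M_k+R_k,\qquad R_k=D_k-(S_k-Q_k)\tilde\theta_k.$$
The terms $\sum\nu_l$ and $(S_k-Q_k)\tilde\theta_k$ are $O_q(1)$. Burkholder's inequality gives $\sum\phi_l(r_l-\bar r_l)=O_q(\sqrt{\log k})$, and Minkowski's inequality gives $\sum\phi_l\bar r_l=O_q(\log k)$. Hence $R_k=O_q(\log k)$.

Put $a_l^0=\phi_l^TQ_{l-1}^{-1}M_{l-1}$. Then $a_l=a_l^0+O_q(l^{-1}\log l)$, and so
$$\sum_{l\le k}\phi_l\bar r_l=\sum_{l\le k}c(x_l)(a_l^0)^2\phi_l+O_q(1).$$
The variable $a_l^0$ is a linear combination of $\xi_1,\dots,\xi_{l-1}$ with coefficients $O(1/l)$. By independence,
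$$\mathbb E(a_l^0)^2=h_l+O(l^{-2}),\qquad\operatorname{Cov}\big((a_l^0)^2,(a_t^0)^2\big)=O(t^{-2})\quad(l\le t).$$
It follows that
$$\mathbb ER_k=Q_kg_k+O(1),\qquad R_k=Q_kg_k+O_2(\sqrt{\log k}).\tag{14}$$
This proves the bias formula and gives $\mathbb E[R_kR_k^T]=Q_kg_kg_k^TQ_k+O(\log k)$.

**Part II: The cross term.** By (14), $a_l=a_l^0+m_l+O_2(l^{-1}\sqrt{\log l})$, where $m_l=\phi_l^Tg_{l-1}$. For $l\le k$, independence gives
$$\mathbb E[M_{l-1}a_l^0]=\phi_l+O(1/l),\qquad\mathbb E[M_{l-1}(a_l^0)^2]=O(1/l),$$
$$\mathbb E[M_k(\phi_l^TQ_k^{-1}M_k)]=\phi_l+O(1/k),\qquad\mathbb E[M_k(\phi_l^TQ_k^{-1}M_k)a_l^0]=O(1/k).$$
Combining these with (13) and Hölder's inequality, we get
$$\mathbb E[M_kr_l]=\mathbb E[M_{l-1}\bar r_l]+\phi_l\mathbb E[\xi_lr_l]=(2c+c_1)(x_l)\,m_l\phi_l+O\Big(\frac{\sqrt{\log l}}l\Big),$$
$$\mathbb E\big[M_k(\beta_l-\beta(x_l))\phi_l^T\tilde\theta_k\big]=\beta'(x_l)\,m_l\phi_l+O\Big(\frac{\sqrt{\log l}}l+\frac{\log k}{\sqrt{kl}}\Big).$$
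These enter $\mathbb E[M_kR_k^T]$ with opposite signs, so their leading terms cancel.

By (4), $\mathbb P(\nu_l\ne0)\le\mathbb P(\|\tilde\theta_l\|\ge\omega)=O(l^{-4})$. Since $\|\nu_l\|\le\Gamma$, we have $\mathbb E[M_k\nu_l^T]=\mathbb E[M_l\nu_l^T]=O(l^{-3/2})$. Summing over $l$ gives $\mathbb E[M_kR_k^T]=O(\log^{3/2}k)$. The theorem follows from $\mathbb E[M_kM_k^T]=Q_k-S_0$ and $Q_k^{-1}=\Delta_k+O(k^{-2})$. ∎

### 5.4 Proof of Theorem 4.1

The input alternates between two kinds of regressors. Small regressors copy the error into the next coordinate and enlarge it. Large regressors then reduce this error, but when $\lambda<1/2$ they do so too slowly to offset the enlargement.

**Part I: The inputs.** For $j\in\mathbb Z$, let $v_j$ be the coordinate vector with index $j$ modulo $n$. Given $\gamma\in(1,2]$, $r>1$, $K>0$, $\tau\in(0,1/3]$ and $T_0\ge1$, put
$$\psi_j=v_j-\gamma v_{j-1},\qquad T_j=T_0r^j.$$
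Stage $j\ge1$ has two phases:

- a *link phase* of $\lceil KT_j/\tau^2\rceil$ steps with $\phi_k=\tau\psi_j$;
- then a *drive phase* of $\lceil T_j\rceil$ steps with $\phi_k=v_j$.

The instants of a phase include the time just before its first step. Stage $j$ ends at a time $O(T_j)$. For $j>n$, the preceding $n$ drive phases contribute at least $T_{j-n}I_n$ to the Gram matrix. Hence (PE) holds.

Given a scale $D\ne0$, put $w_k=\tilde\theta_k/D$, $z_k=S_kw_k$ and $\bar\nu_k=\nu_k/D$. A second subscript denotes a coordinate, as in $w_{k,j}=v_j^Tw_k$. Equation (3) becomes
$$z_k-z_{k-1}=(1-\lambda_k)\beta_k\phi_k\phi_k^Tw_{k-1}+\phi_k\epsilon_k/D-\bar\nu_k.\tag{15}$$
Given $\varepsilon>0$, let $\mathcal G$ be the event that, for every $j\geq1$ and all $k$ up to the end of stage $j$,
$$\Big\|\sum_{l\le k}\phi_l\epsilon_l/D\Big\|+\Big|\sum_{l\le k}a_l\epsilon_l/D^2\Big|\le\varepsilon T_j.$$
With the other parameters fixed, Doob's inequality gives $\mathbb P(\mathcal G^c)=O(\sum_{j\ge1}1/T_j)=O(1/T_0)$. We choose $T_0$ last, so that $\mathbb P(\mathcal G)\ge1/2$, and work on $\mathcal G$.

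**Part II: The parameters.** Choose $u_*,x_*\in(-L,L)$ with $\lambda(u_*,x_*)<1/2$. Put $D=u_*-x_*$, and take $b\in(0,1]$ with $|x_*-bD|\le L$. Set
$$\theta=(x_*,\dots,x_*)^T,\qquad\Omega=\theta+D\,[-b,1]^n.$$
Assumptions 2.1 and 2.2 hold.

By continuity, there are $\gamma\in(1,2)$ and $\beta_->2\mu>0$ such that, for $t\in[1/\gamma,1]$ and $u=x_*+Dt$,
$$\beta(u)\ge\beta_-,\qquad\beta(u)\big[1-(1-\lambda(u,x_*))t\big]\le\mu.\tag{16}$$
Choose $r\in(1,2)$ such that
$$\chi:=\frac\mu{\beta_-}\Big(1-\frac1{r\gamma^2}\Big)<1-\frac1\gamma.\tag{17}$$
This is possible because $2\mu<\beta_-$ makes (17) true at $r=1$.

From now on, the constants $C$ depend only on the noise, the thresholds, $L$, and the scalars just chosen. For small $\varepsilon$, choose successively $J$, $K$, $n>J+1$, $\tau$ and $T_0$ so that
$$\gamma^{-J}\le\varepsilon,\qquad J\gamma^Jr^{J/2}K^{-1/2}\le\varepsilon,\qquad Kr^{-n}\le\varepsilon,\qquad K\tau\le\varepsilon,\qquad T_0\ge1/\varepsilon.$$
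Put $p_j=\sum_{i=0}^{n-1}\gamma^{-i}v_{j-i}$. Note that $\psi_i^Tp_j=0$ for $j-n+2\le i\le j$. Initialize the algorithm by
$$w_0=p_0,\qquad S_0=\sum_{i\le0}T_i\big(K\psi_i\psi_i^T+\beta_-v_iv_i^T\big).$$
During stage $j$,
$$S_k=\sum_{i\le j}\big(A_i\psi_i\psi_i^T+B_iv_iv_i^T\big),\tag{18}$$
where $A_i\le CKT_i$ and $B_i\le CT_i$ are the weights accumulated so far. For completed phases and for $i\le0$, we also have $A_i\ge KT_i/C$ and $B_i\ge T_i/C$.

**Part III: Two estimates.** Fix a stage $j$ and write $p=p_j$. Write $X\lesssim Y$ for $X\le Y+C\varepsilon T_j$, and $X\simeq Y$ for $|X-Y|\le C\varepsilon T_j$.

Since $\Omega$ is a box, $\bar\nu_{k,i}>0$ only if $w_{k,i}=1$, and $\bar\nu_k^Tw_k\ge\sum_i\bar\nu_{k,i}^+$. Summing Lemma 5.1 with $\eta_k\equiv0$ gives, throughout the stage,
$$\|w_k\|_{S_k}^2+\sum_{l\le k}\sum_{i=1}^n\bar\nu_{l,i}^+\le CT_j.\tag{19}$$
Indeed, the initial value is at most $CT_0(1+Kr^{-n})$. Link steps have $|1-\lambda_k|\le C\tau\le1/2$, so their drift is nonpositive. Each drive step has drift at most $C$, and $\mathcal G$ controls the martingale term. Finally, $S_k\ge T_{j-n}I_n/C$, so the sum of the last terms of Lemma 5.1 over one stage is bounded independently of $j$ and $T_0$. Their total is at most $T_j$ when $T_0$ is large.

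Define
$$\Sigma_k=p^TS_kp,\qquad\Xi_k=p^TS_k(p-w_k).$$
By (18), $T_j/C\le\Sigma_k\le CT_j$. Call $i$ *recent* if $1\le i\le J$; during the drive phase, also call $i=0$ recent. For recent $i$, (19) gives $|\psi_{j-i}^Tw_k|\le Cr^{i/2}K^{-1/2}$. Hence the numbers $\gamma^iw_{k,j-i}$ with $i$ recent differ from one another by at most $C\varepsilon$.

Let $a$ be one of these numbers, and expand $p^TS_k(w_k-ap)$ by (18). The terms are bounded as follows.

- Drive terms with $i$ recent have $|v_{j-i}^T(w_k-ap)|\le C\varepsilon$. During the link phase, $B_j=0$.
- Drive terms with $J<i<n$ have $v_{j-i}^Tp\le\varepsilon$.
- All other nonzero terms come from stages at least $n-1$ back, whose total weight is at most $CKr^{-n}T_j$.

Therefore
$$\Xi_k\simeq(1-\gamma^iw_{k,j-i})\Sigma_k\quad\text{for every recent }i.\tag{20}$$
By (19), the coordinates $j-i$ with $J<i<n$ contribute at most $C\varepsilon T_j$ to any partial sum of $p^T\bar\nu_l$. We use this below without further mention.

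**Part IV: The induction.** We show that $w_{k,j}\ge1/\gamma$ at every instant of drive phase $j$. Assume this for the earlier stages. By (16) and the initialization, $B_i\ge\beta_-T_i$ for all $i<j$. Also, $\gamma w_{k_0,j-1}\ge1$ at the initial instant $k_0$ of stage $j$.

*The link phase.* Here $\phi_k^Tp=0$, so (15) gives $\Xi_k-\Xi_{k-1}=p^T\bar\nu_k$. The drift in (15) is at most $C\tau^3$ per step, and hence at most $CK\tau T_j$ in total. Together with (18), this gives
$$z_{k,j}-z_{l,j}\simeq-\sum_{l<t\le k}\bar\nu_{t,j},\qquad z_{k,j}\simeq A_j(w_{k,j}-\gamma w_{k,j-1}).\tag{21}$$

We first claim that $\Xi_k+z_{k,j}\lesssim0$. Let $l\le k$ be the last instant of the phase at which $w_{l,j-i}=1$ for some $1\le i\le J$. If there is none, let $l=k_0$. In either case, $\gamma w_{l,j-1}\ge1$ for small $\varepsilon$. Thus $\Xi_l\lesssim0$ by (20), and $z_{l,j}\lesssim0$ by (21). After time $l$, the projection terms on the recent coordinates are nonpositive. Those on coordinate $j$ cancel in $\Xi_k+z_{k,j}$ by (21). This proves the claim.

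Next we claim that $\Xi_k\lesssim0$. Define $l$ as before, but now allow $0\le i\le J$. Then $\Xi_k\lesssim\Xi_l$. If $\gamma w_{l,j-1}\ge1$, then $\Xi_l\lesssim0$ by (20). Otherwise $w_{l,j}=1>\gamma w_{l,j-1}$. In that case (21) gives $-z_{l,j}\lesssim0$, and the first claim gives $\Xi_l\lesssim0$.

*The drive phase.* Suppose that $t\geq0$ steps of the phase have been taken by time $k$, and that $w_{l,j}\ge1/\gamma$ at all its earlier instants. By (15) and (16), each of these steps satisfies
$$\Xi_l-\Xi_{l-1}=\beta_l\big[1-(1-\lambda_l)w_{l-1,j}\big]-\epsilon_l/D+p^T\bar\nu_l\le\mu-\epsilon_l/D+p^T\bar\nu_l.$$
We have $\Xi_l\lesssim0$ at the start of the phase. By (20), the same holds whenever $w_{l,j-i}=1$ for a recent $i$. Summing from the last such instant gives $\Xi_k\lesssim\mu t$.

On the other hand, (16) and (18) give
$$\Sigma_k\ge\beta_-\Big(t+T_j\sum_{i=1}^{n-1}(r\gamma^2)^{-i}\Big).$$
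Since $t\le T_j+1$, this implies $\mu t\lesssim\chi\Sigma_k$. Hence $\Xi_k\lesssim\chi\Sigma_k$. By (20) and (17),
$$w_{k,j}\ge1-\chi-C\varepsilon\ge1/\gamma$$
for small $\varepsilon$. The constant does not depend on $j$ or $t$, so the induction closes.

In both phases we have shown $\Xi_k\lesssim\chi\Sigma_k$. Taking $i=1$ in (20) gives $\gamma w_{k,j-1}\ge1/\gamma$. Thus $\|\tilde\theta_k\|\ge|D|/4$ for all $k$ on $\mathcal G$. ∎

### 5.5 Proof of Theorem 4.2

Use the inputs of Section 5.4, Part I, with $n=2$, $\gamma=2$, $r=4$ and $\theta=0$.

**Part I: A reference trajectory.** A *reference pair* of stage $j$ consists of a matrix $S$ of the form (18) and the vector $z=\sum_{i\le j}B_iv_i$. For $i<j$, the weights are $A_i=T_i/20$ and $B_i=T_i$. In the link phase, $A_j\in[0,T_j/20]$ and $B_j=0$. In the drive phase, $A_j=T_j/20$ and $B_j\in[0,T_j]$.

In the drive phase, summing the geometric series in the basis $(v_j,v_{j-1})$ gives
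$$S=\frac{T_j}{75}\begin{pmatrix}8+B&-10\\-10&37\end{pmatrix},\qquad z=\frac{T_j}{75}\begin{pmatrix}B\\20\end{pmatrix},\qquad5\le B\le80.$$
Hence
$$v_j^TS^{-1}z=\frac{37B+200}{37B+196}>1.$$
After division by $T_j$, the reference pairs form a compact set on which $S>0$ and $z\ne0$. So there are $\delta\in(0,1)$ and an integer $R$ such that every pair within distance $\delta T_j$ of a reference pair of stage $j$ satisfies
$$\delta\le\|S^{-1}z\|<R,\qquad\text{and}\qquad v_j^TS^{-1}z\ge1+\delta\ \text{ in the drive phase}.\tag{22}$$

**Part II: The sensor.** For a large integer $D$, let $\Omega$ be the ball of radius $L=RD$ about the origin. Place the thresholds from $D$ to $(R+1)D$ with spacing $1/D$.

For $y\sim N(u,1)$, the score $\alpha_i(u)$ is the conditional mean of $y-u$ given the $i$th cell. Thus $1-\beta(u)$ is the expected conditional variance of $y$ given its cell. Let $D\to\infty$ with $u\in[(1+\delta)D,RD]$. The bounded cells shrink, and the two unbounded cells lie at distance at least $\delta D$ from $u$. Hence $\beta(u)\to1$ uniformly.

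By Mills' ratio, $\alpha_1(u)=D-u+O(1)$, and all $\alpha_i(u)$ are $O(D)$. Since $H_1(0)\to1$, we get $G(u,0)=D-u+o(D)$. Thus, uniformly on this range,
$$\beta(u)\to1,\qquad\big(\beta(u)u+G(u,0)\big)/D\to1.\tag{23}$$

**Part III: Tracking.** Take $K=1/(20\beta(0))$. Let $(S_0,z_0)$ be the reference pair at the start of stage 1, so that $\hat\theta_0=DS_0^{-1}z_0$.

Suppose that the projection has not acted and that (22) has held so far. By (23), a drive step adds $(1+o(1))v_jv_j^T$ to $S_k$ and has drift $(1+o(1))v_j$ in (15), where $o(1)$ refers to $D\to\infty$. For fixed $D$, a link step adds $\tau^2(\beta(0)+O(\tau))\psi_j\psi_j^T$ to $S_k$ and has drift $O(\tau^3)$.

Now choose $D$ large, then $\tau$ and $\varepsilon$ small, and finally $T_0$ large. Since $\sum_{i\le j}T_i=4T_j/3$, the accumulated deviation from the reference pair stays below $\delta T_j$ on $\mathcal G$, including noise and rounding. So (22) holds for the next pair before projection. The unprojected estimate then lies inside $\Omega$, and the projection does not act. By induction, $\|\tilde\theta_k\|\ge\delta D$ for all $k$ on $\mathcal G$. ∎

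## 6 Examples

**Example 1.** Take one threshold at zero and $N(0,\sigma^2)$ noise, so that $\varrho=e^{L^2/(2\sigma^2)}$. The condition of WZZ requires $L\le\sqrt{2\log2}\,\sigma\approx1.18\sigma$. Corollary 4.2 allows $L\le1.78\sigma$ in every dimension. For $n=2$, Proposition 3.1 gives (N) whenever $\varrho\le50$, which allows $L\le2.79\sigma$. Conversely, (2) gives $\lambda(0,L)<\sqrt{2\pi}\,\sigma/(2L)$. The algorithm can therefore fail in high dimension once $L\ge2.51\sigma$.

**Example 2.** The simulation of WZZ has $\sigma=1.5$, a threshold at zero, and $L\ge3$. Thus $\varrho\ge e^2$, and their theorem does not cover it. The input is a persistently exciting periodic signal plus a small dither. If the dither is i.i.d. and independent of the noise, (S) holds for almost every realization. Theorem 3.1 then proves the efficiency observed there.

**Example 3.** Take $n=1$, $\phi_k=1$, one threshold $C_1\ne\theta$, and $N(0,\sigma^2)$ noise. Then $c(\theta)=\beta(\theta)(C_1-\theta)/(2\sigma^2)$, and Theorem 3.2 gives
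$$\mathbb E\tilde\theta_k^2=\frac1{k\beta(\theta)}+\frac{(C_1-\theta)^2}{4\sigma^4\beta(\theta)^2}\,\frac{\log^2k}{k^2}+O\Big(\frac{\log^{3/2}k}{k^2}\Big).$$

## 7 Concluding remarks

For deterministic inputs with a given signal range, the IBID algorithm is efficient in all dimensions exactly when $\lambda_*\ge1/2$. The noise condition of WZZ can thus be weakened but cannot be removed in general. It can be removed for persistently exciting inputs with a limiting empirical distribution.

Three questions remain open here: the exact threshold in a fixed dimension $n\ge2$, whether $\Lambda_k\to\infty$ alone suffices under (N), and the extension to feedback regressors.
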